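\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\far}{\mathrm{far}}

\title{Cancellation can beat pebbling for sparse matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pebble game with partial computations models the data movements of a sparse matrix-vector product by a single-level DAG. We show that its optimum can exceed the I/O complexity of the product by almost the size $M$ of the fast memory. There are explicit sparsity patterns with $m$ entries on which every pebbling strategy costs $\Omega(m/\log^7 M)$, even with a polynomially larger fast memory, while a bilinear algorithm multiplies \emph{any} matrix with that pattern by a vector using $O(m/M)$ transfers and $O(m)$ operations. This holds in characteristic two, and for integers modulo $2^w$ with $w\le\log^2M$. The matrix is preprocessed once and, as in the game, its coefficients are not charged. No bilinear algorithm gains more than a factor $O(M)$. A polynomial gap remains for distributed products, where all communication after the preprocessing is counted. Over the reals we prove a smaller polynomial gap for certain stencil patterns, and a converse for every pattern: pebbling is optimal, up to a constant factor, among bilinear algorithms with bounded error growth.
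\end{abstract}

\section{Introduction}
In the I/O model \cite{AV88}, a processor operates on a fast memory of $M$ words, and an algorithm pays for its transfers to and from a large main memory. The standard tool for counting these transfers is the Red-Blue Pebble Game of Hong and Kung \cite{HK81}, which is played on a fixed computational directed acyclic graph (DAG). Sobczyk \cite{Sob24} pointed out that, for computations with long sums, fixing the DAG is already a costly decision, since different summation trees have different optimal costs. He introduced a game with \emph{partial computations}, in which the player also chooses how the sums are accumulated. The central case in that work is the single-level DAG, which describes the update $y\gets y+Ax$ for a sparse matrix $A$.

The purpose of such a game is to measure the cost of the computation, independently of how it happens to be written down. We ask whether it succeeds for single-level DAGs. One restriction is still in place, and it is shared by the semiring and hypergraph models of sparse linear algebra.
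\begin{assumption}\label{as:classical}
The algorithm forms the individual products $A_{uv}x_v$, and only adds them up.
\end{assumption}

For matrix-matrix products, Strassen's algorithm shows that the corresponding assumption matters. For matrix-vector products it looks harmless. If the $m$ entries of $A$ are arbitrary, a bilinear algorithm needs $m$ multiplications, so there is no arithmetic to save. Moreover, if the pattern has no small dense submatrix, then any $M$ entries of $x$ and $M$ entries of $y$ interact in few products, and there seems to be nothing to reuse.

It turns out that cancellation can create reuse where the pattern offers almost none. To see how, split the rows into about $M$ groups, and regard the part of $Ax$ in each group as a polynomial in the bits of the row index. If the columns of the pattern have a simple algebraic description, then these polynomials can be recovered from their values on a sample of about a $1/M$ fraction of the rows. The sample can be \emph{the same for all groups}. At a sampled row, all the groups need the same entries of $x$, so every loaded word is used about $M$ times.

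\paragraph{Contributions.}
We compare the game with \emph{bilinear programs} (Section~\ref{sec:model}). These may take linear combinations of words, and must be correct for every matrix with the given pattern. Their coefficients are precomputed from $A$ and, like the edges in the game, are not charged.
\begin{enumerate}[(i)]
\item We give a program for patterns whose columns have low-degree indicator functions (Theorem~\ref{thm:algorithm}). If the pattern has $n$ rows, $m$ entries and degree $\kappa$, and $\log n\ge\kappa^2\log^3M$, it makes $O(m/M+n\log n/\log M)$ transfers. The leading term is that of a dense matrix with $m$ entries.
\item Our main result (Theorem~\ref{thm:separation}) gives explicit patterns, of size quasi-polynomial in $M$, on which pebbling costs $\Omega(m/\log^7M)$ and the best bilinear program costs $\Theta(m/M)$. It holds over every commutative ring in which $2^w=0$ with $w\le\log^2M$. The gap is the largest possible, up to the polylogarithmic factor. For $w=O(\log M)$, patterns of polynomial size give a gap of $M^{1-\varepsilon}$.
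\item On the same patterns and rings, a polynomial gap persists in two settings where the preprocessed coefficients are fully accounted for (Corollary~\ref{cor:charged}). In particular, a distributed product with $\Theta(S)$ words per processor can communicate a factor $\sqrt S/\log^{O(1)}S$ less than the optimal hypergraph partition.
\item Over every infinite field, certain box stencils with arbitrary coefficients give a gap of $M^{\delta}$, for a small constant $\delta>0$ (Theorem~\ref{thm:stencil}). Over the reals such a gain has a numerical price. On \emph{every} pattern, a program with growth factor $\Gamma$ gains at most a factor $O(\Gamma^2\log(2\Gamma))$ over pebbling (Theorem~\ref{thm:stable}).
\end{enumerate}

\paragraph{Prior work.}
Sobczyk \cite{Sob24} proved that his game is NP-complete on single-level DAGs, and gave approximation algorithms for $M=2$. Papp, Sobczyk and Yzelman \cite{PSY25} developed the game for general DAGs. Worst-case bounds for sparse products are known in the semiring model \cite{BBFJV10,GJ10,PS14}. Bounds for a given pattern come from hypergraph partitioning \cite{CA01,BDKS16} and, recently, from entropy inequalities \cite{DGKDZ26}. All of these exclude cancellation.

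Cancellation is known to reduce data movement in dense matrix-matrix products \cite{BDHS12}, and coding has been used to speed up external-memory integer sorting \cite{LLL26}. Alman and Vassilevska Williams \cite{AW26} recently accelerated the computation of an arbitrary sparse set of entries of a thin matrix product. Their gain is in the number of arithmetic operations of a matrix-matrix product. Cancellation also helps for particular \emph{fixed} matrices, whose entries are related \cite{JS13}. We are not aware of an earlier polynomial saving in transfers for a matrix-vector product with independent entries.

Several of our tools are standard. Multiplying by evaluation and interpolation goes back to Karatsuba and Toom, and underlies coded computing \cite{YLRKSA19}. Recovering a Boolean polynomial from its values on a down-closed set is used in \cite{BHKK10,Din21}. The hard patterns are the expanders of Guruswami, Umans and Vadhan \cite{GUV09}, in the linear form observed by Cheraghchi \cite{Che10}. Section~\ref{sec:real} uses quadratic weights in the manner of Strassen \cite{Str87}, Bini's interpolation \cite{Bin80}, and the entropy argument of Gray and Wyner \cite{GW74}. Our growth factor is a variant of the one in \cite{DL23}, and Theorem~\ref{thm:stable} is in the spirit of Miller's trade-off between stability and arithmetic cost \cite{Mil75}.

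\section{Pebble game and bilinear programs}\label{sec:model}
A single-level DAG $G$ has inputs $X$, outputs $Y$, edges $E\subseteq X\times Y$, and no isolated nodes. We write $n=|Y|$ and $m=|E|$, and $N(v)$ is the set of outputs adjacent to an input $v$. A matrix $A$ \emph{has pattern} $G$ if $A_{uv}=0$ whenever $(v,u)\notin E$. Rings are commutative with $1\ne0$, logarithms are binary, and $M\ge2$. Each transfer moves one word.

\paragraph{Game rules.}
We recall the game of \cite{Sob24} for such a DAG. At most $M$ nodes carry a pebble at any time. A LOAD puts a pebble on a node. A COMPUTE deletes an edge $(v,u)$ whose endpoints both have pebbles, and marks $u$ as modified; it stands for $y_u\gets y_u+A_{uv}x_v$. A STORE clears the mark, and a REMOVE takes the pebble off an unmarked node. LOAD and STORE cost one, and the other moves are free. The game starts without pebbles, and ends when no edges are left and no output has a pebble. The optimal cost is denoted by $\OPT_M(G)$.

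\paragraph{Bilinear programs.}
Fix a ring $R$. A bilinear program for $G$ is a fixed sequence of instructions on words of two kinds, \emph{$x$-words} and \emph{$y$-words}, each holding an element of $R$. Initially the fast memory is empty, and the main memory holds the $x$-words $x_v$ and the $y$-words $y_u$. The instructions are listed in Table~\ref{tab:rules}. At the end, the output locations must hold $y+Ax$ as $y$-words, for all $x,y$ and all $A$ with pattern $G$. The values $\ell(A)$ used by the products are computed beforehand. We write $Q^R_M(G)$ for the least cost of a program that keeps at most $M$ words in the fast memory. Similar models appear in \cite{SDH21}.

\begin{table}[htb]
\small\centering
\caption{Instructions of a bilinear program. Arithmetic takes place in the fast memory.}
\label{tab:rules}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r p{11.3cm}}
\hline
\textbf{Rule (Cost)} & \textbf{Effect}\\\hline\hline
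LOAD, STORE (1) & Copy a word to or from the fast memory.\\
CREATE, REMOVE (0) & Create a zero word of either kind, or discard a word.\\
COMBINE (0) & $a\gets ca+c'b$, where $a,b$ have the same kind and $c,c'\in R$ are constants.\\
PRODUCT (0) & $a\gets a+\ell(A)\,b$, where $a$ is a $y$-word, $b$ is an $x$-word, and $\ell$ is a fixed linear form in the entries of $A$.\\\hline
\end{tabular}
\end{table}

The $x$-word read by the $j$-th product holds $\xi_j^{\top}x$ for a fixed vector $\xi_j\in R^X$. Adding $1$ to the $y$-word written by this product changes the final output by a fixed vector $\eta_j\in R^Y$. Correctness therefore gives
\begin{equation}\label{eq:decomposition}
A=\sum_j\ell_j(A)\,\eta_j\xi_j^{\top}\qquad\text{for every $A$ with pattern $G$.}
\end{equation}
We call a program \emph{classical} if every $\xi_j$ and $\eta_j$ is a coordinate vector or zero. This formalizes Assumption~\ref{as:classical}. It covers all pebbling strategies, and all choices of summation trees.

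Following Hong and Kung, we cut a program of cost $Q$ into $r=\lceil Q/M\rceil$ consecutive \emph{segments}, each with at most $M$ transfers.

\begin{proposition}\label{prop:segments}
For each segment $i$ there are submodules $V_i\subseteq R^X$ and $U_i\subseteq R^Y$, each generated by at most $2M$ vectors, such that $\xi_j\in V_i$ and $\eta_j\in U_i$ for all products $j$ in the segment.
\end{proposition}
\begin{proof}
Every $x$-word used in the segment is a linear combination of those present at its start and those loaded during it. There are at most $2M$ such words. A change to a $y$-word can reach the output only through a word that is stored during the segment, or that is in the fast memory at its end. There are again at most $2M$ such words, and we let their effects on the output generate $U_i$.
\end{proof}

For $\rho\ge1$, we say that $G$ is \emph{$(K,\rho)$-sparse} if there are at most $\rho(|S|+|T|)$ edges between $S$ and $T$, for all $S\subseteq Y$ with $|S|\le K$ and all $T\subseteq X$.

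\begin{proposition}\label{prop:lower}
Let $G$ be a single-level DAG and $R$ a ring.
\begin{enumerate}[(a)]
\item We have $m/(8M)\le Q^R_M(G)\le\OPT_M(G)\le3m$.
\item If $G$ is $(2K,\rho)$-sparse, then every classical program with a fast memory of $K$ words costs at least $m/(4\rho)-K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Reduce modulo a maximal ideal of $R$, so that $U_i$ and $V_i$ become vector spaces of dimension at most twice the size of the fast memory.

(a) By \eqref{eq:decomposition}, the $m$ independent matrices $e_ue_v^{\top}$, $(v,u)\in E$, lie in $\sum_iU_i\otimes V_i$. Hence $m\le4M^2r$. If $Q\ge M$, then $r\le2Q/M$ and $m\le8QM$. Every input must be loaded and every output stored, so $|X|+|Y|\le Q$ always holds. If $Q<M$, this gives $m\le Q^2\le QM$. Finally, a pebbling strategy is a bilinear program, and it can delete each edge with three transfers.

(b) By \eqref{eq:decomposition}, every edge $(v,u)$ has a product with $\xi_j=e_v$ and $\eta_j=e_u$. Each $U_i$ and each $V_i$ contains at most $2K$ coordinate vectors, so a segment accounts for at most $4K\rho$ edges. Thus $Q\ge K(r-1)\ge m/(4\rho)-K$.
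\end{proof}

\section{An algorithm for patterns of low degree}\label{sec:algorithm}
In this section the outputs are labeled by the points of $\{0,1\}^D$, so $n=2^D$. We identify such points with subsets of the coordinates. Every function $f:\{0,1\}^D\to R$ has a unique expansion $f(P)=\sum_S\hat f(S)\prod_{i\in S}P_i$, and its degree is the largest $|S|$ with $\hat f(S)\ne0$. Let $\chi_v$ be the indicator function of $N(v)$. We say that $G$ has \emph{degree at most $\kappa$ over $R$} if every $\chi_v$ does. This is a condition on the pattern only.

\begin{theorem}\label{thm:algorithm}
Let $G$ have $n=2^D$ outputs and degree at most $\kappa$ over $R$, where $\kappa\ge1$. Let $1\le k\le D$ and $M\ge2^k+1$, and put
\[
\theta=\exp\!\Big(4\big(\kappa^2k^3/D\big)^{1/4}\Big).
\]
Then there is a bilinear program for $G$ over $R$ of cost at most
\[
\theta\Big(\frac{m}{2^k}+\frac{16\,nD}{k}\Big).
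\]
It uses at most $\theta m$ products and $O(\theta nD)$ other arithmetic operations. The program and its coefficients can be computed with polynomially many operations.
\end{theorem}
\begin{proof}
Put $g=2^k$. We first set up the groups and the sample, and then describe the program.

\medskip\noindent\emph{Interpolation.}
For a down-closed family $\mathcal F\subseteq\{0,1\}^D$, let $\PP(\mathcal F)$ be the set of functions whose coefficients vanish outside $\mathcal F$. This set is invariant under translations $P\mapsto P\oplus s$, because replacing $P_i$ by $1-P_i$ turns a monomial into a combination of its divisors. The relations $f(P)=\sum_{S\subseteq P}\hat f(S)$, for $P\in\mathcal F$, form a unitriangular system. Consequently,
\begin{equation}\label{eq:interpolation}
\text{every function on a translate $\mathcal F\oplus s$ has a unique extension in $\PP(\mathcal F)$.}
\end{equation}

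\medskip\noindent\emph{The groups.}
Let $d$ be the largest odd integer with $d\le D/k$. Then $d\ge D/(3k)$. Choose $k$ disjoint blocks $J_1,\dots,J_k$ of $d$ coordinates each, and define
\[
\exc(P)=\sum_{i=1}^k\max\Big\{0,\ |P\cap J_i|-\frac{d-1}{2}\Big\},\qquad
B=\{P:\exc(P)=0\},\qquad H=\{P:\exc(P)\le\kappa\}.
\]
Both $B$ and $H$ are down-closed. For $a\in\{0,1\}^k$, let $t_a$ be the union of the blocks $J_i$ with $a_i=1$. Since $d$ is odd, the $g$ translates $B\oplus t_a$ partition the cube. These are the groups, and $|B|=n/g$.

Adding $\kappa$ elements to a set raises its excess by at most $\kappa$. Therefore
\begin{equation}\label{eq:product}
\varphi\in\PP(B)\ \text{ and }\ \deg\chi\le\kappa\quad\Longrightarrow\quad\varphi\chi\in\PP(H).
\end{equation}

\medskip\noindent\emph{The sample.}
We claim that $|H|\le\theta|B|$. Among the subsets of one block, $2^{d-1}$ have excess zero, and at most $\binom{d}{\lfloor d/2\rfloor}\le2^d/\sqrt d$ have any given positive excess. For every $\gamma>0$ we have $\sum_{j\ge1}e^{-\gamma j}\le1/\gamma$, and so
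\[
|H|\le\sum_Pe^{\gamma(\kappa-\exc(P))}
\le|B|\,e^{\gamma\kappa}\Big(1+\frac{2}{\gamma\sqrt d}\Big)^k
\le|B|\exp\Big(\gamma\kappa+\frac{2k}{\gamma\sqrt d}\Big).
\]
For the best $\gamma$, the exponent is $(8\kappa k/\sqrt d)^{1/2}\le4(\kappa^2k^3/D)^{1/4}$. This proves the claim.

The total in-degree of the outputs in $H\oplus s$, averaged over all $s$, equals $|H|m/n\le\theta m/g$. Fix an $s$ for which it is at most the average. The sample is $\Lambda=H\oplus s$.

\medskip\noindent\emph{The identity.}
For each group $a$ and input $v$, let $\varphi_{a,v}\in\PP(B)$ be the function that satisfies $\varphi_{a,v}(u)=A_{uv}$ for all $u\in B\oplus t_a$. It exists by \eqref{eq:interpolation}, and its values are linear forms in $A$. Define
\[
F_a(P)=\sum_{v\in X}\varphi_{a,v}(P)\,\chi_v(P)\,x_v .
\]
By \eqref{eq:product}, $F_a\in\PP(H)$. Since $A_{uv}\chi_v(u)=A_{uv}$, we have $F_a(u)=(Ax)_u$ on the group $B\oplus t_a$. At a point $\lambda$ of the sample,
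\begin{equation}\label{eq:sample}
F_a(\lambda)=\sum_{v:\ \lambda\in N(v)}\varphi_{a,v}(\lambda)\,x_v ,
\end{equation}
and the range of this sum does not depend on $a$.

\medskip\noindent\emph{The program.}
There are three steps.
\begin{enumerate}
\item For each $\lambda\in\Lambda$, create $g$ zero $y$-words, one per group. Load the inputs adjacent to $\lambda$ one at a time, and use each of them in $g$ products according to \eqref{eq:sample}. Then store the $g$ values $F_a(\lambda)$.
\item For each $a$, convert the values of $F_a$ on $H\oplus s$ into its values on $H\oplus t_a$.
\item For each $a$ and $u\in B\oplus t_a$, add $F_a(u)$ to $y_u$.
\end{enumerate}
Step 1 needs $g+1$ words of fast memory. It makes at most $\theta m/g$ loads, $g|H|\le\theta n$ stores, and $\theta m$ products. Step 3 makes $3n$ transfers.

Step 2 works on an array $(c_S)_{S\in H}$, which starts as $c_S=F_a(S\oplus s)$. A \emph{sweep} along coordinate $i$ updates every pair $(c,c')=(c_S,c_{S\cup\{i\}})$ with $i\notin S$ and $S\cup\{i\}\in H$. We make three rounds of sweeps.
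\begin{itemize}
\item The update $(c,c')\mapsto(c,c'-c)$, along all coordinates, is M\"obius inversion on $H$. It gives the coefficients of $P\mapsto F_a(P\oplus s)$.
\item The update $(c,c')\mapsto(c+c',-c')$ substitutes $1-P_i$ for $P_i$, since all coefficients outside $H$ are zero. Along the coordinates of $s\oplus t_a$, it gives the coefficients of $P\mapsto F_a(P\oplus t_a)$.
\item The update $(c,c')\mapsto(c,c'+c)$, along all coordinates, gives the values $F_a(S\oplus t_a)$ for $S\in H$.
\end{itemize}
Sweeps along $k$ given coordinates only combine entries whose indices agree on the other coordinates. Each such class has at most $g$ entries, and fits in the fast memory. Hence $k$ sweeps can be made in a single pass of $2|H|$ transfers. Over all groups, Step 2 costs at most $3\lceil D/k\rceil\cdot2g|H|\le12\theta nD/k$ transfers and $O(\theta nD)$ operations.

Adding up the three steps gives the stated cost. The shift $s$ can be found by trying all $n$ candidates, and the coefficients $\varphi_{a,v}(\lambda)$ can be computed by the same kind of sweeps.
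\end{proof}

Take $k=\lfloor\log(M-1)\rfloor$. If $D\ge\kappa^2k^3$ and the average in-degree is at least $MD/k$, then the cost is $O(m/M)$, which is optimal by Proposition~\ref{prop:lower}(a). The next statement supplies patterns of low degree. It applies, for example, when each output is joined to its buckets under several $\F_2$-linear hash functions.

\begin{proposition}\label{prop:parity}
Suppose that $2^w=0$ in $R$. The indicator of the solution set of $\sigma$ affine equations over $\F_2$ has degree at most $\sigma+w-1$ over $R$.
\end{proposition}
\begin{proof}
Over the integers, the parity of the bits indexed by $I$ equals $\sum_{\emptyset\ne S\subseteq I}(-2)^{|S|-1}\prod_{i\in S}P_i$. So the indicator of one equation has the form $\sum_{j\ge1}2^{j-1}f_j$, where $f_j$ has integer coefficients and degree at most $j$. In a product of $\sigma$ such sums, the term indexed by $j_1,\dots,j_\sigma$ has degree at most $\sum_ij_i$ and is divisible by $2^{\sum_ij_i-\sigma}$. It vanishes in $R$ unless $\sum_ij_i\le\sigma+w-1$.
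\end{proof}

\section{Separation from the pebble game}\label{sec:separation}
We now need a pattern that has low degree but no small dense part. Let $q$ be a prime power, let $\nu,\mu\ge1$ and $h\ge2$ be integers, and let $\Phi\in\F_q[z]$ be irreducible of degree $\nu$. The outputs of the DAG $G(q,\nu,\mu,h)$ are the polynomials $f\in\F_q[z]$ of degree less than $\nu$. Write $f_i=f^{h^i}\bmod\Phi$. The output $f$ is adjacent to the $q$ inputs
\[
\big(\alpha,f_0(\alpha),\dots,f_{\mu-1}(\alpha)\big)\in\F_q^{\mu+1},\qquad\alpha\in\F_q ,
\]
and inputs without an edge are discarded. We use the following published result.

\begin{proposition}[{\cite[Theorem 3.3]{GUV09}}]\label{prop:guv}
In $G(q,\nu,\mu,h)$, every set $S$ of at most $h^\mu$ outputs has at least $\big(q-(\nu-1)(h-1)\mu\big)|S|$ neighbors.
\end{proposition}

\begin{theorem}\label{thm:separation}
Fix an integer $c\ge1$ and $0<\varepsilon<1$, and let $M$ be sufficiently large.
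\begin{enumerate}[(a)]
\item There is an explicit single-level DAG $G$ with $2^{O(\log^7M)}$ nodes such that
\[
\OPT_{M^c}(G)=\Omega\Big(\frac{m}{\log^7M}\Big)\qquad\text{and}\qquad Q^R_M(G)=\Theta\Big(\frac mM\Big)
\]
for every ring $R$ in which $2^w=0$ for some $w\le\log^2M$. The upper bound is attained with $O(m)$ arithmetic operations.
\item There is an explicit single-level DAG $G$ with $M^{O(1)}$ nodes such that
\[
\OPT_{M^c}(G)=\Omega\Big(\frac{m}{M^{\varepsilon}}\Big)\qquad\text{and}\qquad Q^R_M(G)=O\Big(\frac{m}{M^{1-\varepsilon}}\Big)
\]
for every ring $R$ in which $2^w=0$ for some $w\le c\log M$.
\end{enumerate}
The bounds on $\OPT_{M^c}(G)$ hold for all classical programs with $M^c$ words of fast memory.
\end{theorem}
\begin{proof}
Put $k=\lfloor\log(M-1)\rfloor$, so that $M/2\le2^k<M$. Put also $q=4^k$ and $K=M^c$. We take $G=G(q,\nu,\mu,h)$, where $h\le q$ is a power of two, $\mu=\lceil\log(2K)/\log h\rceil$, and $\nu>\mu$. The values of $h$ and $\nu$ are chosen at the end. We have $n=q^\nu$, $m=qn$ and $|X|\le n$.

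\medskip\noindent\emph{Lower bound.}
Let $S$ be a set of at most $2K\le h^\mu$ outputs, and let $T$ be a set of inputs. There are $q|S|$ edges at $S$, and every neighbor of $S$ outside $T$ uses at least one of them. By Proposition~\ref{prop:guv}, the number of edges between $S$ and $T$ is at most $|T|+(\nu-1)(h-1)\mu|S|$. So $G$ is $(2K,\rho)$-sparse with $\rho=\nu h\mu$.

Both choices below give $4\rho\le q$ for large $M$. Then $m/(4\rho)\ge n\ge h^\mu\ge2K$, and Proposition~\ref{prop:lower}(b) shows that every classical program costs at least $m/(8\rho)$.

\medskip\noindent\emph{Upper bound.}
Choose an $\F_2$-basis to identify the outputs with $\{0,1\}^D$, where $D=2k\nu$. Since $h$ is a power of two, every map $f\mapsto f_i(\alpha)$ is $\F_2$-linear. Each $N(v)$ is therefore defined by $2k\mu$ affine equations over $\F_2$. By Proposition~\ref{prop:parity}, $G$ has degree at most $\kappa$ for any $\kappa\ge2k\mu+w$. Theorem~\ref{thm:algorithm} gives
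\[
Q^R_M(G)\le\theta\Big(\frac m{2^k}+\frac{32\nu m}{4^k}\Big),\qquad
\theta=\exp\!\Big(4\big(\kappa^2k^2/(2\nu)\big)^{1/4}\Big).
\]
This is $O(\theta m/M)$ whenever $\nu\le2^k$.

\medskip\noindent\emph{Parameters.}
For (a), let $h=2$, so that $\mu=O(k)$. Take $\kappa=2k\mu+\lfloor\log^2M\rfloor=O(k^2)$ and $\nu=\kappa^2k^2=O(k^6)$. Then $\theta\le e^4$, and both $\rho$ and $D$ are $O(k^7)$. The number of operations is $O(m+nD)=O(m)$. The matching lower bound on $Q^R_M(G)$ is Proposition~\ref{prop:lower}(a).

For (b), let $h=2^{\lfloor\varepsilon k\rfloor}$, so that $\mu=O(1)$. Take $\kappa=2k\mu+\lfloor c\log M\rfloor=O(k)$. Then $\ln\theta=O(k/\nu^{1/4})$, and a sufficiently large constant $\nu$ gives $\theta\le M^\varepsilon$. Finally, $\rho=O(M^\varepsilon)$ and $n=M^{O(1)}$.
\end{proof}

The ratio $\OPT_M(G)/Q^R_M(G)$ never exceeds $24M$, by Proposition~\ref{prop:lower}(a). Part (a) is thus tight up to a factor $O(\log^7M)$.

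The theorem covers every field of characteristic two, with $w=1$. It also covers exact integer and fixed-point arithmetic of limited precision. Indeed, take $R=\mathbb Z/2^w\mathbb Z$ with $w=\lfloor\log^2M\rfloor$. If the entries of $A$, $x$ and $y$ are integers of absolute value at most $2^{w/3}$, then those of $y+Ax$ have absolute value below $2^{w-1}$, and they are determined by their residues.

\paragraph{Accounting for the coefficients.}
The game does not charge for reading $A$. If a single sequential product had to read it, that would already take $m$ transfers. However, the saving survives in the two usual settings where the matrix is reused. In the first, it stays in the local memories of a distributed machine. There, a classical algorithm assigns each product $A_{uv}x_v$ to a processor, gives each entry of $x$ and $y$ one owner, and sends only entries of $x$ and partial sums of single outputs. This is the fine-grain hypergraph model of \cite{CA01}.

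\begin{corollary}\label{cor:charged}
Let $G$ and $R$ be as in Theorem~\ref{thm:separation}(a) with $c=3$, and let $g=2^{\lfloor\log(M-1)\rfloor}$. For every $A$ with pattern $G$, the following hold after preprocessing.
\begin{enumerate}[(a)]
\item Using $O(m/g^2)$ processors with $O(g^2)$ words each, coefficients included, $y+Ax$ can be computed with a total communication of $O(m/g)$ words. Every classical algorithm with at most $g^3$ products per processor communicates $\Omega(m/\log^7g)$ words.
\item With a fast memory of $3g^2$ words, $A$ can be multiplied by a dense matrix with $g$ columns using $O(m)$ transfers, loads of coefficients included. Every classical program with this fast memory needs $\Omega(gm/\log^7g)$ transfers.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $q=g^2$ and $\theta=O(1)$. Step 1 of the program consists of $|H|=O(m/g^3)$ products of a dense $g\times g^2$ matrix with a vector.

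(a) Cut these matrices into $g\times g$ blocks, and give each block to a processor. Each of the $O(m/g^2)$ processors receives $g$ entries of $x$ and sends $g$ partial sums. In Step 2, we collect each class of a pass at one processor. There are $O(\nu)$ passes, each of which moves $O(n)$ words, and $\nu n=O(m/g)$. Step 3 moves $O(n)$ words.

For the lower bound, suppose that the products of processor $i$ involve outputs $S_i$ and inputs $T_i$. Sparsity gives $\sum_i(|S_i|+|T_i|)\ge m/\rho$. The processor receives or sends a word for each of these nodes that it does not own. The total is at least $m/\rho-|X|-n\ge m/\rho-2m/q$.

(b) For each $\lambda\in\Lambda$, keep $g\times g$ accumulators. For each adjacent input $v$, load the $g$ coefficients $\varphi_{a,v}(\lambda)$ and row $v$ of the dense matrix, and make a rank-one update. This costs $O(gq|H|)=O(m)$ in total. Steps 2 and 3 cost $O(\nu n)$ per column, which is also $O(m)$ in total.

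A classical program must form all $gm$ products. They are the edges of $g$ disjoint copies of $G$, and this union is again $(2M^3,\rho)$-sparse. The proof of Proposition~\ref{prop:lower}(b) applies.
\end{proof}

\section{Real arithmetic}\label{sec:real}
The low degree of parities is special to the rings above. We now show that the game is not exact over the reals either, although the gap that we obtain is much smaller. We then show that any large gap over the reals requires a large error growth.

Let $G_L$ be the band pattern with inputs and outputs $\{0,\dots,2L-1\}$, in which $(v,u)$ is an edge if $-L<u-v\le L$. It has $3L^2$ edges. Its Kronecker power $G_L^k$ has inputs and outputs $\{0,\dots,2L-1\}^k$, and the same condition in every coordinate. This is a $k$-dimensional box stencil.

\begin{theorem}\label{thm:stencil}
There are constants $L$ and $\delta>0$ such that, for all sufficiently large $k$, for $M=L^k+1$, and for every infinite field $\F$,
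\[
\OPT_M(G_L^k)\ge M^\delta\,Q^{\F}_M(G_L^k).
\]
\end{theorem}
\begin{proof}
We treat $L$ as a large constant.

\medskip\noindent\emph{Upper bound.}
Write $u=L\alpha+a$ and $v=L\beta+b$, with $\alpha,\beta\in\{0,1\}^k$ and $a,b\in\{0,\dots,L-1\}^k$. Put $\omega(u)=\sum_i(2u_i^2-u_i)$ and $\omega'(v)=\sum_i(2v_i^2+v_i)$. These are nonnegative integers of size $O(k)$, and
\[
\omega(u)+\omega'(v)=\sum_i(u_i+v_i)^2+\sum_i(u_i-v_i)(u_i-v_i-1).
\]
Introduce a formal variable $p_u$ for each output, and define the following polynomials in $z_1,\dots,z_k,t$:
\[
\Pi_a=\sum_\alpha p_{L\alpha+a}\,z^\alpha t^{\omega(L\alpha+a)},\qquad
\Xi_b=\sum_\beta x_{L\beta+b}\,z^\beta t^{\omega'(L\beta+b)} .
\]
We claim that, for an edge $(v,u)$, the coefficient of $z^{\alpha+\beta}t^{\omega(u)+\omega'(v)}$ in $\Pi_a\Xi_b$ is exactly $p_ux_v$. Any other pair $(v',u')$ with the same $a$, $b$ and $\alpha+\beta$ has $u'+v'=u+v$. Each difference $u'_i-v'_i$ is congruent to $u_i-v_i$ modulo $2L$, so it either equals $u_i-v_i$ or lies outside $(-L,L]$. The latter happens for some $i$. The function $e(e-1)$ is at most $L(L-1)$ on the integers of $(-L,L]$, and at least $L(L+1)$ on all other integers. Thus $(v',u')$ contributes to a higher power of $t$, which proves the claim.

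The products $\Pi_a\Xi_b$ have degree at most $2$ in each $z_i$, and $O(k)$ in $t$. Their coefficients are therefore fixed linear combinations of their values on a grid $\Lambda$ of $3^k\cdot O(k)$ points. So there are linear forms $\ell_{\lambda,a,b}$ with
\[
\sum_up_u(Ax)_u=\sum_{\lambda\in\Lambda}\sum_a\Pi_a(\lambda)Z_{\lambda,a},
\qquad\text{where}\quad Z_{\lambda,a}=\sum_b\ell_{\lambda,a,b}(A)\,\Xi_b(\lambda).
\]
Comparing the coefficients of $p_u$ gives $(Ax)_u=\sum_{\lambda=(z,t)\in\Lambda}z^\alpha t^{\omega(u)}Z_{\lambda,a}$.

The program first computes all $\Xi_b(\lambda)$. For each $b$ and each value of $t$, it substitutes the variables $z_i$ one at a time, with $O(k3^k)$ transfers. For each $\lambda$, it then computes all $Z_{\lambda,a}$ with $L^k$ accumulators and $2L^k$ transfers. The last sums are again taken one variable at a time, for each $a$ and $t$. Altogether,
\[
Q^{\F}_M(G_L^k)=O(k^23^kL^k).
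\]

\medskip\noindent\emph{An inequality for $G_L$.}
Call an edge of $G_L$ \emph{far} if $|u-v|>L/2$. The fraction of far edges tends to $5/12$, so it is at least $0.41$ for large $L$. Suppose that all pairs from a set $S$ of outputs and a set $T$ of inputs are edges. Then $\max S-\min T\le L$ and $\max T-\min S\le L-1$. Hence $|S|+|T|\le2L+1$ and $|S||T|\le L^2+L$. A pair with $u-v>L/2$ satisfies $(\max S-u)+(v-\min T)<L/2$, so there are at most $L^2/8+O(L)$ such pairs. The same holds for $v-u>L/2$. Giving weight $2$ to far edges and weight $1$ to the others, the total weight between $S$ and $T$ is at most $\frac54L^2+O(L)\le1.26L^2$.

For a distribution $\pi$ on the edges of $G_L$, let $\mathsf H(\pi)$ be its entropy, and let $\mathsf I(\pi)$ be the mutual information of the two endpoints. If $\mathsf I(\pi)=0$, then the support is a product set, and Jensen's inequality gives $\mathsf H(\pi)+\pi(\far)\le\log(1.26L^2)$. The set of distributions with $\mathsf H(\pi)+\pi(\far)\ge\log(1.3L^2)$ is compact, so $\mathsf I$ has a positive minimum on it. There is therefore a constant $C\ge0$ such that, for all $\pi$,
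\begin{equation}\label{eq:single}
\mathsf H(\pi)+\pi(\far)-C\,\mathsf I(\pi)\le\log(1.3L^2)\le2\log L+0.38 .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Consider a pebbling strategy for $G_L^k$ with $r=3^k2^{\Delta k}$ segments. Let $(\mathbf v,\mathbf u)$ be a uniformly random edge, and let $W$ be the segment that deletes it. A segment involves at most $2M\le4L^k$ nodes, so $\mathsf H(\mathbf u\mid W)$ and $\mathsf H(\mathbf v\mid W)$ are at most $k\log L+2$. Also,
\[
\mathsf H(\mathbf u,\mathbf v\mid W)\ge\log m-\log r=k(2\log L-\Delta).
\]
Choose a coordinate $i$ uniformly and independently, and put $W'=(i,W,\mathbf u_{<i},\mathbf v_{<i})$. The chain rule gives $\mathsf H(\mathbf u_i,\mathbf v_i\mid W')\ge2\log L-\Delta$. Since conditioning does not increase entropy, it also shows that $\mathsf H(\mathbf u_i\mid W')$ and $\mathsf H(\mathbf v_i\mid W')$ are at most $\log L+2/k$. Thus $\mathsf I(\mathbf u_i;\mathbf v_i\mid W')\le\Delta+4/k$.

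The pair $(\mathbf v_i,\mathbf u_i)$ is a uniform edge of $G_L$. Applying \eqref{eq:single} to its distribution given $W'$, and averaging, we obtain
\[
0.41-\Delta-C(\Delta+4/k)\le0.38 .
\]
For large $k$, this forces $\Delta\ge\Delta_0$ for a constant $\Delta_0>0$. The cost is at least $M(r-1)=\Omega(2^{\Delta_0k}3^kL^k)$, and any $\delta<\Delta_0/\log L$ satisfies the theorem.
\end{proof}

\paragraph{Error growth.}
With the notation of \eqref{eq:decomposition}, the \emph{growth factor} of a real bilinear program is
\[
\Gamma=\max_{(v,u)\in E}\ \sum_j|\ell_j(e_ue_v^{\top})|\,\|\eta_j\|_2\,\|\xi_j\|_2 .
\]
If each product is computed with relative error at most $\epsilon$, and the other operations are exact, then the output error has Euclidean norm at most $\epsilon\,\Gamma\,\|x\|_2\sum_{u,v}|A_{uv}|$. A pebbling strategy has $\Gamma=1$.

\begin{theorem}\label{thm:stable}
Let $G$ be any single-level DAG. If a real bilinear program for $G$ uses $M$ words of fast memory, has cost $Q$, and has growth factor $\Gamma$, then $\Gamma\ge1$ and
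\[
\OPT_M(G)\le48\,\Gamma^2(1+2\log\Gamma)\,Q .
\]
\end{theorem}
\begin{proof}
Take the subspaces $U_i,V_i$ of Proposition~\ref{prop:segments}. Let $p_i(u)$ be the squared length of the orthogonal projection of $e_u$ onto $U_i$, and define $p'_i(v)$ from $V_i$ in the same way. These numbers lie in $[0,1]$, and $\sum_up_i(u)$ and $\sum_vp'_i(v)$ are at most $2M$. Every $\eta\in U_i$ satisfies $|\eta(u)|\le\|\eta\|_2\sqrt{p_i(u)}$, and similarly for $V_i$.

For an edge $(v,u)$, take $A=e_ue_v^{\top}$ in \eqref{eq:decomposition} and read off the entry $(u,v)$:
\[
1=\sum_j\ell_j(e_ue_v^{\top})\,\eta_j(u)\,\xi_j(v)\le\Gamma\,\max_i\sqrt{p_i(u)\,p'_i(v)} .
\]
So $\Gamma\ge1$, and $p_i(u)p'_i(v)\ge\Gamma^{-2}$ for some $i$. Choose the integer $t\ge0$ with $2^{-t-1}<p_i(u)\le2^{-t}$. Then $2^t\le\Gamma^2$, and the edge joins the sets
\[
S_{i,t}=\{u:p_i(u)>2^{-t-1}\},\qquad T_{i,t}=\{v:p'_i(v)\ge2^t\Gamma^{-2}\}.
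\]
They satisfy $|S_{i,t}|\le2^{t+2}M$ and $|T_{i,t}|\le2^{1-t}\Gamma^2M$.

To delete all remaining edges between these two sets, split $S_{i,t}$ into at most $2^{t+3}$ parts of size at most $M-1$. For each part, load it, pass the last pebble over $T_{i,t}$, and store the modified outputs. This costs at most $2|S_{i,t}|+2^{t+3}|T_{i,t}|\le24\Gamma^2M$. There are at most $r(1+2\log\Gamma)$ pairs $(i,t)$. If $Q\ge M$, then $r\le2Q/M$, and the bound follows. If $Q<M$, then $|X|+|Y|\le Q$, so the whole DAG fits in the fast memory and $\OPT_M(G)\le2Q$.
\end{proof}

\paragraph{Discussion and extensions.}
Together, the two theorems show that the hypothesis on $\Gamma$ cannot be dropped, and that the real programs of Theorem~\ref{thm:stencil} necessarily have $\Gamma=M^{\Omega(1)}$. The programs of Theorem~\ref{thm:separation} face no such obstacle, because modular arithmetic has no rounding errors.

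Our separations are asymptotic, and the instances are far too large to be of practical use. They hold for all values of the matrix entries, but only for structured patterns. We do not know whether cancellation gives a polynomial saving on a random pattern. We also do not know whether the gap over the reals can approach $M$, or what happens when transfers move whole cache lines.

\section{Conclusion}
Partial computations remove the dependence of the pebble game on the order of summation. We showed that a dependence on the algebra remains, already for single-level DAGs. In characteristic two, and for integers of limited precision, some patterns on which pebbling achieves almost no reuse can be applied with as few transfers per entry as a dense matrix. The resulting gap is within a polylogarithmic factor of the largest possible. Over the reals the gap can still be polynomial, but the game gives the correct cost, up to a constant factor and for every pattern, among bilinear programs of bounded growth.

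\end{document}
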